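\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{Coherence of the MIMO Radar Data Matrix:\\
Sharp Bounds Above, At \& Below the Rayleigh Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of samples needed to complete the data matrix of a colocated MIMO
radar is governed by its coherence. For Uniform Linear Arrays (ULAs), this is
the coherence of an $M\times K$ Vandermonde matrix, where $M$ counts antennas
and $K$ counts targets. We determine its worst-case value to leading order
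when the spatial frequencies of the targets are at least $\delta/M$ apart. For
large arrays and fixed $\delta<1$, the worst case is
$K\frac{\pi\delta}{2}\cot\frac{\pi\delta}{2}+O(\log K)$. For $\delta\ge1$ it is
at most $\log N+7/2$, where $N=\delta/(\delta-1+1/K)$, and this is attained up
to $O(\log\log N)$ as $N$ grows. In particular, the worst case at the Rayleigh
limit $\delta=1$ is $(1+o(1))\log K$. The bound $\delta/(\delta-1)$ given by the
large sieve is therefore exponentially too large near that limit. The results
are nonasymptotic, cover all $M\ge K$, and yield recovery guarantees for every
separation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{matrix} of low rank can be recovered from a few random entries
by nuclear norm minimization, provided that its singular subspaces have small
coherence \cite{CR,CT}. After a series of improvements, including \cite{Chen},
the number of entries required is now known to be proportional to the
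coherence, with a single logarithmic factor in the dimension
\cite{Hariri,Yan}. In a given application, what remains is to find the coherence.

In colocated MIMO radar, matrix completion reduces the amount of data sent to
the fusion center \cite{SBP}. Kalogerias and Petropulu \cite{KP} bounded the
coherence $\mu$ of the data matrix in this setting. Let $\X$ be the steering
matrix of a ULA with $M$ antennas, and suppose that the spatial frequencies of
the $K$ targets are at least $\delta/M$ apart. Their starting point is
\begin{equation}\label{eq:old}
\mu\le R\triangleq M/\lambda_{\min}(\X^H\X),
\end{equation}
and their main result \cite[Theorem 3]{KP} has the form
$\mu\le(1-O(K/\delta))^{-1}$. It needs $\delta$ to be at least of order $K$.
Later estimates of $\lambda_{\min}$, based on Ingham's inequality \cite{LF} and
on the large sieve \cite{Moitra,AB}, remove the factor $K$. With
\eqref{eq:old}, the estimate of \cite{AB} gives
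\begin{equation}\label{eq:sieve}
\mu\le\frac{\delta}{\delta-1+\delta/M}\le\frac{\delta}{\delta-1},\qquad\delta>1 .
\end{equation}
This bound becomes vacuous at the Rayleigh limit $\delta=1$. Below that limit,
$R$ can be exponentially large in $K$ \cite{Moitra,SU}.

Two other lines of work are relevant. Leverage scores of exponential sums can
be bounded without any separation \cite{ELMM,Zhang}. In particular, an
inequality of Denisov and Erd\'elyi \cite[Theorem 2.3]{Erdelyi} amounts to
$\mu\le\pi^2K/4$ for a continuous aperture. Secondly, Totik and Varj\'u
\cite{TV}, Andrievskii and Blatt \cite{ABl} and Totik \cite{Totik} studied how
much $K$ prescribed zeros on the unit circle raise the supremum norm of a
normalized polynomial of degree $M$. They found factors of the form $1+cK/M$ for
well separated zeros and $\exp(cK^2/M)$ for crowded ones. Our problem turns out
to be an $L^2$ version of theirs, so their work anticipates the existence of two
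regimes. To our knowledge, neither the sharp dependence on $\delta$ nor the
behavior at the threshold has been determined.

Our contributions are the following, stated here for large $M$.
\begin{enumerate}
\item The right side of \eqref{eq:old} can essentially be replaced by its
logarithm: every target configuration satisfies
$\mu\le\log R+\log(1+\log R)+7/2$.
\item For $\delta\ge1$ we prove $\mu\le\log\frac{\delta}{\delta-1+1/K}+7/2$. We
construct configurations showing that the leading term, including its
coefficient, cannot be improved.
\item For $\delta<1$ we show that the worst-case coherence is
$K\frac{\pi\delta}{2}\cot\frac{\pi\delta}{2}+O(\log K)$, uniformly in $\delta$.
Equally spaced frequencies are extremal up to this error.
\item We deduce that $O(K\log K\cdot M\log M)$ entries suffice for exact
completion all the way down to the Rayleigh limit.
\end{enumerate}
Thus the data matrix remains easy to complete well after the steering matrices
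have become badly conditioned.

Section II recalls the matrix completion problem and the radar model. Section
III states and proves the results. Section IV discusses their consequences and
limits, and Section V concludes. The auxiliary lemmas are proved in the
appendices.

\section{Background}

Throughout, $j=\sqrt{-1}$, logarithms are natural, and $t_+=\max\{t,0\}$. The
letter $C$ denotes positive absolute constants that may change from line to
line. We identify $\T=\mathbb{R}/\mathbb{Z}$ with $[-\frac12,\frac12)$ and write
$z=e^{j2\pi x}$. Integrals without limits are over $x\in\T$.

\subsection{Matrix Completion and Coherence}

The coherence of an $r$-dimensional subspace $U\subseteq\mathbb{C}^n$ with
orthogonal projector $\mathbf{P}_U$ is
$\mu(U)=\frac nr\max_i\|\mathbf{P}_U\mathbf{e}_i\|_2^2\in[1,n/r]$ \cite{CR}. A
matrix with column space $U$ and row space $V$ is $\mu_0$-incoherent if
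$\max\{\mu(U),\mu(V)\}\le\mu_0$. This is assumption $\mathbf{A0}$ of
\cite{CR,KP}, and it implies their assumption $\mathbf{A1}$ with
$\mu_1=\mu_0\sqrt r$. Given the entries of $\mathbf{M}$ on a set $\Omega$, one
solves
\begin{equation}\label{eq:nn}
\text{minimize }\|\mathbf{Z}\|_*\quad\text{subject to}\quad
\mathbf{Z}(i,l)=\mathbf{M}(i,l),\ \ (i,l)\in\Omega .
\end{equation}

\begin{thm}[\textbf{Exact Completion} {\cite[Theorem 1.1]{Hariri}}]\label{thm:mc}
Let $\mathbf{M}\in\mathbb{R}^{n_1\times n_2}$ be $\mu_0$-incoherent of rank $r$,
and let each entry be observed independently with probability
$p\ge C\mu_0r\log(n_1+n_2)/\min\{n_1,n_2\}$. Then $\mathbf{M}$ is the unique real
minimizer of \eqref{eq:nn} with probability at least $1-(n_1+n_2)^{-3}$.
\end{thm}

\subsection{The Data Matrix of a ULA Pair}

Consider ULAs with $M_t$ transmit and $M_r$ receive antennas, spacings
$d_t,d_r$, and wavelength $\lambda$. For $K$ targets at angles $\theta_k$, the
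noiseless data matrix is $\bD=\X_r\mathbf{D}\X_t^T$ \cite{KP}. Here $\mathbf{D}$
is diagonal and invertible. For $i\in\{t,r\}$, the steering matrix $\X_i$ has the
form
\[
\X=[\gamma_k^n]_{0\le n<M,\ 1\le k\le K},\qquad\gamma_k=e^{j2\pi\alpha_k},
\]
with $M=M_i$ and \emph{nodes} $\alpha_k=d_i\sin(\theta_k)/\lambda\in\T$. If the
nodes of each array are distinct and $K\le\min\{M_t,M_r\}$, then $\bD$ has rank
$K$. Its singular subspaces are then the ranges of $\X_r$ and
$\overline{\X_t}$. It therefore suffices to study $\mu(\X)$, the coherence of the
range of $\X$.

The nodes are \emph{$\xi$-separated} if their pairwise distances in $\T$ are at
least $\xi$. For $2\le K\le M$ and $0<\xi\le1/K$, define
\[
\mu^\star(M,K,\xi)\triangleq\max\{\mu(\X):\text{the $K$ nodes are $\xi$-separated}\},
\qquad\delta\triangleq M\xi .
\]

\section{Worst-Case Coherence and Recoverability of $\bD$}

\subsection{Coherence of $\bD$}

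The answer is expressed through the two functions
\[
\Lambda(K,\delta)\triangleq
\begin{cases}
K\,\dfrac{\pi\delta}{2}\cot\dfrac{\pi\delta}{2},&0<\delta<1,\\[2mm]
\log\dfrac{\delta}{\delta-1+1/K},&\delta\ge1,
\end{cases}
\qquad\qquad
\Psi(t)\triangleq\frac MK\left(1-e^{-Kt_+/M}\right).
\]
The function $\Psi$ accounts for the trivial bound $\mu\le M/K$. It satisfies
$\Psi(t)\le t_+$, and $\Psi(t)\to t_+$ as $M\to\infty$.

\begin{thm}[\textbf{Worst-Case Coherence for ULAs}]\label{thm:main}
Let $2\le K\le M$ and $0<\xi\le1/K$. Put $\delta=M\xi$ and
$\Lambda=\Lambda(K,\delta)$.

\emph{(a)} If $\delta\ge1$, then
\[
\Psi\big(\Lambda-5\log(1+\Lambda)\big)-C\ \le\ \mu^\star(M,K,\xi)\ \le\ \Psi(\Lambda)+\tfrac72 .
\]

\emph{(b)} If $\delta<1$, then
\[
\Psi(\Lambda)-C\ \le\ \mu^\star(M,K,\xi)\ \le\ \Psi(\Lambda)+8\log K+C,
\]
and the lower bound holds for nodes in arithmetic progression with step $\xi$.

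\emph{(c)} For any distinct nodes, with $R=M/\lambda_{\min}(\X^H\X)$,
\[
\mu(\X)\le\log R+\log(1+\log R)+\tfrac72 .
\]
\end{thm}

The proof uses two classical results. Let $\cD$ be the Fourier multiplier $|n|$
on $\T$, and let $\cL(x)=\log|1-z|^2$. Then $\cD\cL$ is the constant $1$ minus a
unit mass at $0$. For $0<a<\frac12$, put
\[
\Gamma_a(x)=2\operatorname{arcosh}\Big(\frac{\cos\pi x}{\cos\pi a}\Big)\mathbf{1}_{|x|<a},
\qquad
\omega_a(x)=\frac{|\sin\pi x|}{\sqrt{\sin^2\pi x-\sin^2\pi a}}\,\mathbf{1}_{|x|>a},
\]
and let $\Gamma_0=0$. For $a\le\frac14$ we have $0\le\Gamma_a\le2\tan\pi a\le8a$.

\begin{fact}[\textbf{Potential of a Circular Arc}; see \cite{Ransford,Simon}]\label{f:arc}
The arc $\{z:|x|\ge a\}$ has capacity $\cos\pi a$ and equilibrium measure
$\omega_a\,dx$. Its Green function with pole at infinity equals $\Gamma_a/2$ on
the unit circle. Consequently, $\int\Gamma_a=-2\log\cos\pi a$ and
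\[
\omega_a*\cL=\Gamma_a-\textstyle\int\Gamma_a,\qquad
\cD\Gamma_a=1-\omega_a,\qquad
\int\omega_a\log|1-\zeta z|^2\ge-\int\Gamma_a\quad(\zeta\in\mathbb{C}).
\]
\end{fact}

\begin{fact}[\textbf{Rearrangement on the Circle} \cite{BT}]\label{f:riesz}
Let $f,g$ be bounded real functions on $\T$, with symmetric decreasing
rearrangements $f^\#,g^\#$. If $\mathcal{P}_r$, $0<r<1$, is the Poisson kernel,
then $\int f\,(\mathcal{P}_r*g)\le\int f^\#(\mathcal{P}_r*g^\#)$.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The proof has five parts. The first reduces the coherence to a single scalar
$\kappa$, and the other four estimate $\kappa$. We will use that $\Psi$ is
nondecreasing and $1$-Lipschitz. Since $t\Psi'(t)\le M/K$, we also have
\begin{equation}\label{eq:psi}
|\Psi(\vartheta t)-\Psi(t)|\le\tfrac MK|\log\vartheta|,\qquad\vartheta>0 .
\end{equation}
When $\delta\ge1$, we write $N=e^\Lambda$. Then
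$1/N=1-1/\delta+1/(\delta K)$, so $1\le N\le K$.

\subsubsection{Reduction to Linear Prediction}
Let $\cV$ be the space of two-sided sequences $f(n)=\sum_kc_k\gamma_k^n$. There
is a unique $h\in\cV$ such that $f(0)=\sum_{n=1}^Mf(n)\overline{h(n)}$ for all
$f\in\cV$. This is the minimum-norm linear predictor of \cite{KT}. Define
\begin{equation}\label{eq:E}
E\triangleq\sum_{n=1}^M|h(n)|^2=\max_{0\ne f\in\cV}\frac{|f(0)|^2}{\sum_{n=1}^M|f(n)|^2},
\qquad\kappa\triangleq\frac MK\log(1+E).
\end{equation}

\begin{lem}\label{l:pred}
We have $\sum_{n=1}^Mn|h(n)|^2=K(1+E)/2$ and
$\Psi(\kappa)\le\mu(\X)\le\Psi(\kappa)+1$.
\end{lem}
\noindent See Appendix A for the proof.

\subsubsection{The Logarithmic Upper Bounds}
We compare the aperture with an exponential weight. This device is familiar
for exponential sums \cite{Erdelyi,Zhang}. Here the tail of the weight is
replaced by a multiple of the identity, which is invariant under shifts.

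Let $\bv_n=(\bar\gamma_k^{\,n})_{k}$ and $\mathbf{G}=\sum_{n=1}^M\bv_n\bv_n^H$.
Then $\mathbf{G}$ is unitarily similar to $\X^H\X$, and
$E=\bv_0^H\mathbf{G}^{-1}\bv_0$. For $s\ge0$ and $\eta>0$, put
\[
\mathbf{Q}=\sum_{n=1}^Me^{-sn/M}\bv_n\bv_n^H+\eta\mathbf{I}.
\]
The unitary matrix $\operatorname{diag}(\bar\gamma_k)$ sends $\bv_n$ to
$\bv_{n+1}$. Hence $\mathbf{Q}+\bv_0\bv_0^H$ is unitarily similar to
\[
\sum_{n=1}^{M+1}e^{-s(n-1)/M}\bv_n\bv_n^H+\eta\mathbf{I}\ \preceq\
e^{s/M}\big(\mathbf{Q}+e^{-s}\bv_{M+1}\bv_{M+1}^H\big).
\]
Take determinants, divide by $\det\mathbf{Q}$, and use
$\bv_{M+1}^H\mathbf{Q}^{-1}\bv_{M+1}\le K/\eta$. This gives
\[
\log(1+\bv_0^H\mathbf{Q}^{-1}\bv_0)\le Ks/M+Ke^{-s}/\eta .
\]
Since $\log(1+\vartheta y)\le\vartheta\log(1+y)$ for $\vartheta\ge1$ and $y\ge0$,
\begin{equation}\label{eq:cmp}
\mathbf{Q}\preceq\vartheta\mathbf{G},\ \ \vartheta\ge1
\quad\Longrightarrow\quad\kappa\le\vartheta\,(s+Me^{-s}/\eta).
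\end{equation}

For (c), let $\rho=1+\log R\ge1$. Choose $\eta=\lambda_{\min}(\mathbf{G})/\rho$,
$\vartheta=1+1/\rho$ and $s=\log(R\rho)$. Then
\[
\kappa\le(1+1/\rho)(\rho+\log\rho)\le\rho+\log\rho+1+1/e,
\]
and Lemma \ref{l:pred} gives (c).

For (a), we use a discrete form of Ingham's argument \cite{Ingham,LF} that keeps
track of the number of nodes.

\begin{lem}\label{l:ing}
If the nodes are $\xi$-separated and $\delta\ge1$, then
$\sum_{n=1}^M\sin\frac{\pi(n-1/2)}{M}\,\bv_n\bv_n^H\succeq\frac{2M}{\pi N}\mathbf{I}$.
\end{lem}
\noindent See Appendix B. Now take $s=2+\log N$. By concavity,
\[
1-e^{-sn/M}\ge(1-e^{-2/\pi})\min\{1,\pi n/M\}\ge0.47\sin\tfrac{\pi(n-1/2)}{M}.
\]
Thus $\mathbf{Q}\preceq\mathbf{G}$ for $\eta=0.94M/(\pi N)$. By \eqref{eq:cmp},
$\kappa\le\log N+2+\pi e^{-2}/0.94<\Lambda+\frac52$. With Lemma \ref{l:pred},
this proves the upper bound in (a).

If $K>M/8$, then $\mu^\star$ and all values of $\Psi$ lie in $[0,8]$, and the
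remaining claims are trivial. From now on we assume $K\le M/8$.

\subsubsection{The Upper Bound Below the Rayleigh Limit}
Let $\delta<1$ and let the nodes be $\xi$-separated. We write $\log(1+E)$ as the
integral of a potential $u$, generated by the nodes and by an opposite charge of
density $\varrho$. The main point is that $\varrho$ is essentially at least $M$
wherever $u$ is large.

\begin{lem}\label{l:shift}
There are $\zeta_1,\dots,\zeta_K$ in the open unit disk and a function $Y\ge0$
with $\int Y^2=K/2$ such that
\[
u(x)=\log(1+E)+\sum_k\log|1-\zeta_kz|^2-\sum_k\cL(x-\alpha_k),
\qquad
\varrho(x)=\sum_k\frac{1-|\zeta_k|^2}{|1-\zeta_kz|^2}
\]
satisfy $u\ge0$ and
\begin{equation}\label{eq:key}
\sqrt{M(1-e^{-u})}\le\sqrt{\varrho}+e^{-u/2}\,Y\qquad\text{on }\T .
\end{equation}
\end{lem}
\noindent See Appendix C. Since $\int\varrho=K$, taking $L^2$ norms in
\eqref{eq:key} gives
\begin{equation}\label{eq:mass}
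\int(1-e^{-u})\le(1+2^{-1/2})^2K/M\le3K/M .
\end{equation}
Pointwise, \eqref{eq:key} gives
\begin{equation}\label{eq:rho}
\varrho\ge M(1-e^{-u})-2\sqrt M\,e^{-u/2}\,Y .
\end{equation}

Next we spread each node over an interval of length $\xi$. Let
$\chi=\xi^{-1}\mathbf{1}_{|x|\le\xi/2}$, and define $\tilde u$ like $u$, with
$\chi*\cL$ in place of $\cL$. Then $\tilde u$ is continuous, and
\begin{equation}\label{eq:Du}
\int\tilde u=\log(1+E),\qquad\cD\tilde u=\sum_k\chi(\cdot-\alpha_k)-\varrho .
\end{equation}
We have $\tilde u-u=\sum_k\psi(\cdot-\alpha_k)$ with $\psi=\cL-\chi*\cL$, and
\[
\psi(x)\le C\min\{1,\xi^2/x^2\}.
\]
For $|x|\le\xi$ this holds because $\cL\le2\log\xi+C$ and
$\chi*\cL\ge2\log\xi-C$ there. For $|x|>\xi$ it follows from Taylor's formula,
because $\chi$ is even and $\cL''(x)=-2\pi^2/\sin^2\pi x$. By separation, there
is therefore an absolute constant $C_0>0$ such that
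\begin{equation}\label{eq:smooth}
\tilde u\le u+C_0,\qquad\int(\tilde u-u)_+\le CK\xi\le CK/M .
\end{equation}

We split $\tilde u$ at the level $t=2\log K+C_0$. Since $1-e^{-t}\ge\frac34$,
concavity gives $\min\{u,t\}\le\frac43t(1-e^{-u})$. By \eqref{eq:mass} and
\eqref{eq:smooth},
\begin{equation}\label{eq:low}
\int\min\{\tilde u,t\}\le(8\log K+C)K/M .
\end{equation}
The part above $t$ is handled by symmetrization, in the spirit of Talenti's
comparison principle \cite{Talenti}.

\begin{lem}\label{l:sym}
Let $v$ be real and continuous on $\T$, with $\cD v$ bounded. Suppose that
$\{v>t\}$ has measure $2a<1$. Then there is a function $\tilde\Gamma$,
equimeasurable with $\Gamma_a$ and vanishing almost everywhere outside
$\{v>t\}$, such that $\int(v-t)_+\le\int\tilde\Gamma\,\cD v$.
\end{lem}
\noindent See Appendix D. We apply the lemma to $v=\tilde u$. On
$\{\tilde u>t\}$ we have $e^{-u}\le K^{-2}\le\frac14$. Hence \eqref{eq:mass}
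gives $2a\le4K/M\le\frac12$, and so
\[
\textstyle\int\Gamma_a\le C(K/M)^2,\qquad\|\Gamma_a\|_{L^2}\le C(K/M)^{3/2}.
\]
By \eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
\int\tilde\Gamma\varrho\ \ge\ M(1-K^{-2})\int\Gamma_a-\frac{2\sqrt M}{K}\|\Gamma_a\|_{L^2}\sqrt{K/2}
\ \ge\ M\int\Gamma_a-\frac{CK}{M}.
\]
By separation, $\sum_k\chi(\cdot-\alpha_k)$ is $1/\xi$ times the indicator of a
set of measure $K\xi$. Its integral against $\tilde\Gamma$ is therefore at most
$\xi^{-1}\int_{|x|\le K\xi/2}\Gamma_a$. Using \eqref{eq:Du}, we obtain
\begin{equation}\label{eq:high}
\int(\tilde u-t)_+\le F(a)+\frac{CK}{M},\qquad
F(a)\triangleq\frac1\xi\int_{|x|\le K\xi/2}\Gamma_a-M\int\Gamma_a .
\end{equation}

It remains to maximize $F$. For $|x|<a$,
\[
\partial_a\Gamma_a(x)=\frac{2\pi\tan(\pi a)\cos\pi x}{\sqrt{\sin^2\pi a-\sin^2\pi x}} .
\]
Put $\beta=\pi\delta/2$ and $y_0=\sin(\pi K\xi/2)=\sin(\beta K/M)$. Integrating
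first in $x$ and then in $a$ gives
\[
F(a)=\frac M\beta\int_0^{\sin\pi a}\frac{2y}{1-y^2}
\Big[\arcsin\min\{1,y_0/y\}-\beta\Big]dy .
\]
The bracket changes sign once, from positive to negative, at
$y_*=y_0/\sin\beta\le\pi K/(2M)$. So $F$ is largest at the point $a_*$ with
$\sin\pi a_*=y_*$, and $a_*\le K/M$. By Fubini's theorem,
\[
\int_0^{y_*}2y\Big[\arcsin\min\{1,y_0/y\}-\beta\Big]dy
=\int_\beta^{\pi/2}\frac{y_0^2}{\sin^2\varphi}\,d\varphi=y_0^2\cot\beta .
\]
The factor $1/(1-y^2)$ on $[0,y_*]$ and the ratio $y_0/(\beta K/M)$ are both
$\exp(O(K^2/M^2))$. Therefore
\begin{equation}\label{eq:F}
\frac MK\max_aF(a)=\frac MKF(a_*)=\vartheta\Lambda,\qquad|\log\vartheta|\le CK^2/M^2 .
\end{equation}
Adding \eqref{eq:low} and \eqref{eq:high} yields
$\kappa\le\vartheta\Lambda+8\log K+C$. Lemma \ref{l:pred} and \eqref{eq:psi} now
give the upper bound in (b).

\subsubsection{The Lower Bound Below the Rayleigh Limit}
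A common translation of the nodes does not change the coherence, so let
$\alpha_k=(k-\frac{K+1}{2})\xi$. Take $a=a_*$. The polynomial
$P(z)=1-\sum_{n=1}^M\overline{h(n)}z^n$ vanishes at every $\gamma_k$, and
$\int|P|^2=1+E$. It is a product of $M$ factors $1-\zeta z$ with
$\zeta\in\mathbb{C}$, and $K$ of these have $\zeta=\bar\gamma_k$. Jensen's
inequality and Fact \ref{f:arc} give
\[
\log(1+E)\ge\int_{|x|>a}\omega_a\log\frac{|P|^2}{\omega_a}
\ge\sum_k\Gamma_a(\alpha_k)-M\int\Gamma_a-\int_{|x|>a}\omega_a\log\omega_a .
\]
The sum differs from $\xi^{-1}\int_{|x|\le K\xi/2}\Gamma_a$ by at most the total
variation of $\Gamma_a$, which is at most $16a$. For $a<x\le\frac12$,
\[
1\le\omega_a^2(x)=1+\frac{\sin^2\pi a}{\sin\pi(x-a)\,\sin\pi(x+a)}\le1+\frac{Ca^2}{x^2-a^2}.
\]
Using $\omega\log\omega\le2(\omega^{3/2}-1)$ for $\omega\ge1$ and substituting
$x=ay$, we get
\[
\int_{|x|>a}\omega_a\log\omega_a\le4a\int_1^\infty\Big[\Big(1+\frac{C}{y^2-1}\Big)^{3/4}-1\Big]dy\le Ca .
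\]
Hence $\log(1+E)\ge F(a_*)-CK/M$, that is, $\kappa\ge\vartheta\Lambda-C$ with
$\vartheta$ as in \eqref{eq:F}. Lemma \ref{l:pred} and \eqref{eq:psi} complete the
proof of (b).

\subsubsection{The Lower Bound At and Above the Rayleigh Limit}
Let $\delta\ge1$. We may assume that $N$ exceeds a large absolute constant,
since the claim is trivial otherwise. The nodes will form long, equally spaced
blocks, separated by gaps of slightly less than twice the spacing. A single
block has the following property.

\begin{lem}\label{l:block}
Let $L$ be a sufficiently large integer, $\epsilon=1/(L\log L)$, and
$x_i=i(1+\epsilon)/(L+1)$. There are $c_1,\dots,c_L\in\mathbb{C}$ such that
$b_m=\sum_{i=1}^Lc_ie^{j2\pi mx_i}$ satisfies
\[
b_0=1,\qquad|b_m|\le C/L\quad(1\le m\le L),\qquad|b_m|\le C\quad(m\in\mathbb{Z}).
\]
\end{lem}
\noindent See Appendix E. We choose
\[
L=\Big\lfloor\frac{N}{\log^3N}\Big\rfloor,\quad d=\frac{M\epsilon}{2},\quad
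T=\frac{M+d}{L+1},\quad q=\lceil2\log N\rceil,\quad s=\log\frac{L}{\log^2N}.
\]
Then $\epsilon\ge(\log^2N)/N$, $T\ge2d$ and $s\ge1$.

\emph{The nodes.} Consider
$\mathcal{S}=\{(x_i+l)/T:1\le i\le L,\ l\in\mathbb{Z}\}\subset\mathbb{R}$. Since
$L\epsilon\le1$, all its gaps lie between
$(1+\epsilon)/(M+d)\ge(1+\epsilon/3)/M$ and $2/M$. From $1-1/\delta\le1/N$ we
get $\delta-1\le1/(N-1)\le\epsilon/3$. Take $K$ consecutive points of
$\mathcal{S}$ as nodes. Their convex hull $J$ has length between $(K-1)/M$ and
$\frac14$, so they are $\xi$-separated in $\T$.

Let $I$ be the interval concentric with $J$ of length $B=(K-1)/M-q/d$. Since
$q/d\le CN/(M\log N)$ and $N\le K$,
\begin{equation}\label{eq:B}
B\ge\frac KM\Big(1-\frac{C}{\log N}\Big).
\end{equation}

\emph{A pulse with a sharp edge.} Let $H$ be the outer function in the unit disk
with $H(0)>0$ whose boundary values satisfy $|H|^2=e^s$ for $x\in I$ and $|H|=1$
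elsewhere. Then $H(0)=e^{sB/2}$. The function $g=H-1/\overline H$ on $\T$
vanishes outside $I$, and $|g|\le e^{s/2}$. Put
\[
\phi(t)=\int_Ig(x)e^{j2\pi xt}dx\quad(t\in\mathbb{R}),\qquad\sigma=1-e^{-sB}\ge B/2 .
\]
For an integer $n\ge1$, the number $-\overline{\phi(n)}$ is the $n$th Taylor
coefficient of $1/H$. Since $|1/H|\le1$,
\begin{equation}\label{eq:edge}
\phi(0)=H(0)-1/H(0)=e^{sB/2}\sigma,\qquad\sum_{n\ge1}|\phi(n)|^2\le\sigma .
\end{equation}
The bound on $g$ and Parseval's identity also give, for every real $t$,
\begin{equation}\label{eq:crude}
|\phi(t)|\le2\sigma e^{s/2},\qquad\sum_{n\in\mathbb{Z}}|\phi(n-t)|^2\le2\sigma e^s .
\end{equation}

\emph{The test sequence.} Let $w(t)=\big(\sin(\pi t/d)/(\pi t/d)\big)^q$. Then
$w(0)=1$, $|w|\le1$, and
\begin{equation}\label{eq:w}
|w(t)|\le N^{-2}(d/t)^2\qquad\text{for }|t|\ge d .
\end{equation}
The spectrum of $w$ lies in $[-\frac{q}{2d},\frac{q}{2d}]$. So the Fourier
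transform $\widehat{\phi w}$ is continuous and supported in $J$. By Poisson
summation,
\[
f(t)\triangleq\sum_{m\in\mathbb{Z}}b_m\,(\phi w)(t-mT)
=\frac1T\sum_{i=1}^L\sum_{l\in\mathbb{Z}}c_i\,
\widehat{\phi w}\Big(\frac{x_i+l}{T}\Big)e^{j2\pi t(x_i+l)/T}.
\]
Only the chosen nodes contribute on the right. Hence $f$, restricted to
$\mathbb{Z}$, belongs to $\cV$.

By \eqref{eq:edge}--\eqref{eq:w} and $e^s\le N$, we have
$|f(0)|\ge(1-C/N)\phi(0)$. To bound the $\ell^2$ norm of $f$ on $\{1,\dots,M\}$,
we split the sum over $m$ into three parts.
\begin{itemize}
\item The term $m=0$ has norm at most $\sqrt\sigma$, by \eqref{eq:edge}.
\item For $1\le m\le L$, note that $\sum_m|w(t-mT)|^2\le C$, by \eqref{eq:w} and
$T\ge2d$. By the Cauchy--Schwarz inequality in $m$ and \eqref{eq:crude}, the sum
of these terms has squared norm at most
$C\sigma e^s\sum_{m=1}^L|b_m|^2\le C\sigma e^s/L=C\sigma/\log^2N$.
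\item For $m\le-1$ and $m\ge L+1$, the points $mT$ are at distance at least $d$
from $[0,M]$ and at least $2d$ from each other. By \eqref{eq:crude},
\eqref{eq:w} and the triangle inequality, the sum of these terms has norm at
most $CN^{-2}\sqrt{\sigma e^s}\le C\sqrt\sigma/N$.
\end{itemize}
Thus \eqref{eq:E} gives
\[
E\ge\Big(1-\frac{C}{\log N}\Big)\frac{\phi(0)^2}{\sigma}
=\Big(1-\frac{C}{\log N}\Big)(e^{sB}-1).
\]
By concavity, $\log(1+E)\ge(1-C/\log N)sB$. With \eqref{eq:B}, this gives
$\kappa\ge s-C\ge\Lambda-5\log\Lambda-C$. Lemma \ref{l:pred} yields the lower
bound in (a).
\end{proof}

\subsection{Recoverability of $\bD$}

\begin{thm}[\textbf{Recoverability at Any Separation}]\label{thm:rec}
Let $2\le K\le\min\{M_t,M_r\}$. For $i\in\{t,r\}$, suppose that the nodes of
$\X_i$ are $(\delta_i/M_i)$-separated, with $\delta_i>0$. Then $\bD$ is
$\mu_0$-incoherent with
\[
\mu_0=\max_{i\in\{t,r\}}
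\begin{cases}
\Lambda(K,\delta_i)+7/2,&\delta_i\ge1,\\
\Lambda(K,\delta_i)+8\log K+C,&\delta_i<1 .
\end{cases}
\]
Let $M=\max\{M_t,M_r\}$, and observe each entry independently with probability
$p$. If $pM_tM_r\ge C\mu_0KM\log M$, then $\bD$ is the unique complex minimizer
of \eqref{eq:nn} with probability at least $1-M^{-3}$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
The first claim follows from Theorem \ref{thm:main} and Section II-B. For the
second, associate with a complex matrix $\mathbf{Z}$ the real matrix
\[
\mathbf{Z}_{\mathbb{R}}=\begin{bmatrix}\operatorname{Re}\mathbf{Z}&-\operatorname{Im}\mathbf{Z}\\
\operatorname{Im}\mathbf{Z}&\operatorname{Re}\mathbf{Z}\end{bmatrix}.
\]
This doubles the dimensions, the rank and the nuclear norm, and it preserves the
coherence. Sample the entries of $\bD_{\mathbb{R}}$ independently with
probability $p/4$. Each entry of $\bD$ is then touched independently with
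probability at most $p$. We can therefore couple the two samples so that every
touched entry lies in $\Omega$. If $\mathbf{Z}$ is feasible for the complex
program, then $\mathbf{Z}_{\mathbb{R}}$ is feasible for the real one. The claim
now follows from Theorem \ref{thm:mc}.
\end{proof}

\section{Discussion}

\emph{The order of the worst case.} Recall that $1\le\mu^\star\le M/K$ and that
$\mu^\star$ is nonincreasing in $\xi$. Theorem \ref{thm:main} therefore
determines $\mu^\star$ up to absolute constant factors for all admissible
parameters:
\[
\mu^\star(M,K,\xi)\asymp
\begin{cases}
\min\{M/K,\ (1-\delta)K+\log K\},&\delta\le1,\\[1mm]
\min\big\{M/K,\ \log\big(2+\min\{K,1/(\delta-1)\}\big)\big\},&\delta>1 .
\end{cases}
\]
In particular, the coherence stays logarithmic in $K$ until $1-\delta$ exceeds
the order $(\log K)/K$.

\emph{Leading constants.} If $M\ge K\log^2K$ and $\delta\ge1$, then
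$\Psi(t)\ge t-\frac12$ for $t\le\Lambda$. In this case
$\mu^\star=\log N+O(\log\log N)$ as $N\to\infty$. The configurations that attain
this have $R\le\pi N/2$, by Lemma \ref{l:ing}. So the coefficient of $\log R$ in
part (c) is also optimal. For fixed $\delta<1$, part (b) gives
\[
\frac{\mu^\star}{K}\to\frac{\pi\delta}{2}\cot\frac{\pi\delta}{2}
\qquad\text{as }K\to\infty\text{ and }M/K^2\to\infty .
\]
This limit decreases from $1$ to $0$ as $\delta$ goes from $0$ to $1$, whereas the
separation-free constant of \cite{Erdelyi} is $\pi^2/4$.

\emph{Comparison with the large sieve.} For $\delta=1.001$ and a large array,
\eqref{eq:sieve} gives about $1000$, while part (a) gives $\mu<10.5$ for every
$K$. Far above the threshold, \eqref{eq:sieve} is the better bound, because of
the additive constant in (a). It can even be exact there. If the $\gamma_k$ are
the $K$th roots of unity and $M=nK-1$ with $n\ge2$, then $\mu=M/(K(n-1))$, which
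is the middle expression in \eqref{eq:sieve}.

\emph{What is not determined.} The upper and lower bounds differ by
$O(\log\log N)$ in (a) and by $O(\log K)$ in (b). In the narrow range
$0<1-\delta=O((\log K)/K)$, we obtain the order of $\mu^\star$ but not its
leading constant.

\section{Conclusion}

For large ULAs, the worst-case coherence of the MIMO radar data matrix is linear
in the number of targets below the Rayleigh limit, logarithmic at the limit, and
bounded above it. We found the leading constants in the first two regimes and
the exact rate of blow-up in the third. These results give sampling guarantees
in the range where bounds through the smallest singular value are weak or
vacuous. The proofs rely on the shift invariance of a ULA, and the
corresponding question for other array geometries remains open.

\section*{Appendix A\\Proof of Lemma \ref{l:pred}}

For a set $J$ of at least $K$ consecutive integers, let $k_J$ be the reproducing
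kernel of $\cV$ with the inner product $\sum_{n\in J}f(n)\overline{g(n)}$. Put
$k=k_{[1,M]}$ and $\ell_m=k(m,m)$. Then $h=k(\cdot,0)$ and $\ell_0=h(0)=E$. By
shift invariance, $\ell_1,\dots,\ell_M$ are the diagonal entries of the projector
onto the range of $\X$. So they sum to $K$, and
$\mu(\X)=\frac MK\max_{1\le m\le M}\ell_m$.

The map $f\mapsto\overline{f(M+1-\cdot)}$ is an antiunitary map of $\cV$ for the
window $[1,M]$. Hence $|k(n,M+1)|=|h(M+1-n)|$ and $\ell_{M+1}=E$. Shift
invariance also gives $k_{[0,M]}(m,m)=k_{[1,M+1]}(m+1,m+1)$. Expanding both
sides by the Sherman--Morrison formula, we get
\[
\ell_m-\frac{|h(m)|^2}{1+E}=\ell_{m+1}-\frac{|h(M-m)|^2}{1+E},\qquad0\le m<M .
\]
The case $m=0$ reads $(1+E)\ell_1=E+|h(M)|^2$. Induction then gives an identity
of Gohberg--Semencul type,
\begin{equation}\label{eq:gs}
(1+E)\,\ell_m=\sum_{n=m}^M|h(n)|^2+\sum_{n=M+1-m}^M|h(n)|^2,\qquad1\le m\le M .
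\end{equation}
Summing over $m$ gives $K(1+E)=2\sum_{n=1}^Mn|h(n)|^2$.

One of the two sums in \eqref{eq:gs} involves only $n\ge M/2$, so it is at most
$K(1+E)/M$. The other is at most $E$. Therefore
\[
\frac{E}{1+E}\le\ell_1\le\max_{1\le m\le M}\ell_m\le\frac{E}{1+E}+\frac KM .
\]
Since $\Psi(\kappa)=\frac MK\frac{E}{1+E}$, the lemma follows.\qed

\section*{Appendix B\\Proof of Lemma \ref{l:ing}}

Put $b=\pi/(2M)$. Summing two geometric series shows that the diagonal entries
of the matrix equal $\csc b$. The entry for two nodes at distance
$x\in[\frac1M,\frac12]$ has modulus $|\cos\pi Mx|\,\Phi(x)$, where
\[
\Phi(x)=\tfrac12\big[\csc(\pi x-b)-\csc(\pi x+b)\big]
=\cot(\pi x)\,\frac{\sin b\,\sin\pi x}{\sin^2\pi x-\sin^2b}.
\]
Both $x\cot\pi x$ and the last fraction are nonnegative and decreasing on this
interval, and so is $x\Phi(x)$.

Fix a node. Suppose that $p_1$ other nodes lie in the half circle to its right
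and $p_2$ in the half circle to its left, with $p_1+p_2=K-1$. The $i$th node on
either side is at distance $x\ge i\delta/M$, so $\Phi(x)\le\Phi(i/M)/\delta$. The
sum over $i$ telescopes:
\[
\sum_{i=1}^{p}\Phi(i/M)=\tfrac12\big[\csc b-\csc((2p+1)b)\big]
\le\tfrac12\csc b-\frac{1}{2(2p+1)b},\qquad p\in\{p_1,p_2\}.
\]
Since $\frac1{2p_1+1}+\frac1{2p_2+1}\ge\frac2K$, the off-diagonal moduli in each
row sum to at most $(\csc b-\frac1{Kb})/\delta$. By Gershgorin's theorem, the
smallest eigenvalue is at least
\[
\Big(1-\frac1\delta\Big)\csc b+\frac1{\delta Kb}\ \ge\ \frac1{bN}=\frac{2M}{\pi N},
\]
as claimed.\qed

\section*{Appendix C\\Proof of Lemma \ref{l:shift}}

Equip $\cV$ with the inner product of the window $[0,M]$. This makes it a
subspace of $\mathbb{C}^{M+1}$, with orthogonal projector $\Pi$. Its elements
are still defined on all of $\mathbb{Z}$. Evaluation at $0$ is represented by
$k_0=\Pi\mathbf{e}_0=h/(1+E)$. Put $\ell=k_0(0)=\|k_0\|^2=E/(1+E)$.

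Let $(\mathsf{S}f)(n)=f(n-1)$ on $\cV$. The eigenvalues of $\mathsf{S}$ are the
$\bar\gamma_k$. Let $\mathsf{N}(y_0,\dots,y_M)=(0,y_0,\dots,y_{M-1})$, and let
$\mathsf{T}=\Pi\mathsf{N}|_{\cV}$. Then
\begin{equation}\label{eq:T}
\mathsf{T}f=\mathsf{S}f-f(-1)k_0,\qquad
\mathsf{I}-\mathsf{T}\mathsf{T}^*\succeq k_0k_0^* .
\end{equation}
The second relation holds because
$\|\mathsf{T}^*f\|^2\le\|\mathsf{N}^*f\|^2=\|f\|^2-|f(0)|^2$.

Let $\zeta_1,\dots,\zeta_K$ be the eigenvalues of the contraction $\mathsf{T}$.
Suppose that $\mathsf{T}f=\zeta f$ with $|\zeta|=1$. Then
$\|\Pi\mathsf{N}f\|\ge\|\mathsf{N}f\|$, so $\mathsf{N}f=\zeta f$. As $\mathsf{N}$
is nilpotent, $f=0$. Hence all $|\zeta_k|<1$.

Fix $z$ on the unit circle. Put $\mathsf{R}=(\mathsf{I}-z\mathsf{T})^{-1}$ and
$f=\mathsf{R}k_0$. The operator
$\mathsf{R}(\mathsf{I}-\mathsf{T}\mathsf{T}^*)\mathsf{R}^*=\mathsf{R}+\mathsf{R}^*-\mathsf{I}$
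has trace $\varrho(x)$. So \eqref{eq:T} gives
\begin{equation}\label{eq:frho}
\|f\|^2\le\varrho(x).
\end{equation}
Let $\tau=1-zf(-1)$. By \eqref{eq:T} and the determinant formula for a rank-one
update,
\begin{equation}\label{eq:rec}
f-z\mathsf{S}f=\tau k_0,\qquad
\tau=\frac{\det(\mathsf{I}-z\mathsf{S})}{\det(\mathsf{I}-z\mathsf{T})}
=\prod_k\frac{1-\bar\gamma_kz}{1-\zeta_kz}.
\end{equation}
Thus $e^{-u(x)}=|\tau|^2/(1+E)=(1-\ell)|\tau|^2$.

Expanding both sides of $\|\mathsf{S}f\|^2=\|f-\tau k_0\|^2$ gives
\[
|f(-1)|^2-|f(M)|^2=-2\operatorname{Re}(\bar\tau f(0))+\ell|\tau|^2 .
\]
Here $|f(-1)|=|1-\tau|$, and $f(0)=1-\tau+\ell\tau$ by \eqref{eq:rec}. Therefore
\[
|f(M)|^2=1-(1-\ell)|\tau|^2=1-e^{-u(x)} .
\]
In particular, $u\ge0$. Iterating the recursion in \eqref{eq:rec} gives
\[
z^{-M}f(M)=z^{-n}f(n)+\frac{\tau}{1+E}\sum_{i=n+1}^Mz^{-i}h(i),\qquad0\le n\le M .
\]
Taking $\ell^2$ norms in $n$ and using \eqref{eq:frho}, we obtain \eqref{eq:key}
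with
\[
Y(x)^2=\frac1{1+E}\sum_{n=0}^M\Big|\sum_{i=n+1}^Mz^{-i}h(i)\Big|^2 .
\]
By Parseval's identity and Lemma \ref{l:pred},
$\int Y^2=\frac1{1+E}\sum_{i=1}^Mi|h(i)|^2=K/2$.\qed

\section*{Appendix D\\Proof of Lemma \ref{l:sym}}

The case $a=0$ is trivial, so let $a>0$. By Ryff's theorem \cite{Ryff}, there is
a measure-preserving map $\Theta:\T\to\T$ with $v=v^\#\circ\Theta$ almost
everywhere. Put $\tilde\Gamma=\Gamma_a\circ\Theta$. This function is
equimeasurable with $\Gamma_a$, it vanishes almost everywhere outside $\{v>t\}$,
and $\int\tilde\Gamma v=\int\Gamma_av^\#$. By Fact \ref{f:riesz},
\[
\int\tilde\Gamma\,(v-\mathcal{P}_r*v)\ \ge\ \int\Gamma_a\,(v^\#-\mathcal{P}_r*v^\#)
=\int v^\#\,(\Gamma_a-\mathcal{P}_r*\Gamma_a).
\]
Whenever $\cD g\in L^1$, we have
$g-\mathcal{P}_r*g=\int_r^1(\mathcal{P}_y*\cD g)\,dy/y$. Hence
$(g-\mathcal{P}_r*g)/(1-r)\to\cD g$ in $L^1$ as $r\to1$. Dividing by $1-r$ and
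using Fact \ref{f:arc}, we get
\[
\int\tilde\Gamma\,\cD v\ \ge\ \int v^\#(1-\omega_a)=\int(v^\#-t)(1-\omega_a).
\]
The part of the last integral over $|x|<a$ equals $\int(v-t)_+$. On $|x|>a$ both
factors are nonpositive, so that part is nonnegative.\qed

\section*{Appendix E\\Proof of Lemma \ref{l:block}}

The points $z_i=e^{j2\pi x_i}$, $0\le i\le L$, are distinct because $x_L<1$. Let
$\tilde c_i=\prod_{l\ne i}z_l/(z_l-z_i)$ be the values at $0$ of their Lagrange
basis polynomials. Then
\[
\sum_{i=0}^L\tilde c_i=1,\qquad\sum_{i=0}^L\tilde c_iz_i^m=0\quad(1\le m\le L).
\]
Moreover, $|\tilde c_i|=1/(S_iS_{L-i})$, where $S_n=\prod_{l=1}^n2\sin\pi x_l$.

If $\epsilon$ is replaced by $0$, the $z_i$ become the $(L+1)$th roots of unity,
and $S_iS_{L-i}=L+1$. Restoring $\epsilon$ moves each $x_l$ by at most
$\epsilon\le\frac{1}{2(L+1)}$. This changes $\log\sin\pi x_l$ by at most
$C\epsilon L/\min\{l,L+1-l\}$. The sum of these changes is at most
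$C\epsilon L\log L=C$. Hence $|\tilde c_i|\le C/L$ for all $i$.

Now drop the point $z_0$, and put $c_i=\tilde c_i/(1-\tilde c_0)$ for
$1\le i\le L$. Then $b_0=1$, and $b_m=-\tilde c_0/(1-\tilde c_0)$ for
$1\le m\le L$. Finally, $|b_m|\le\sum_i|c_i|\le C$ for every $m$.\qed

\end{document}
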